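# Stopped primal and dual linear decision rules in multistage stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Kuhn, Wiesemann and Georghiou showed that a multistage linear stochastic program with fixed recourse, compact polyhedral support and linear conditional means is bracketed by two linear programs of polynomial size. These arise from primal and dual linear decision rules, which must obey their sign constraints on the entire support. We show that a part of a rule whose random component solves the homogeneous equality constraints needs to obey them only with high probability and a small margin. A stopping argument then restores almost sure feasibility at no change in cost. Under the same assumptions, this yields two second-order cone programs of polynomial size whose bounds are never weaker than the linear ones. If the costs are deterministic and some linear rule is primal feasible, the new lower bound is at least the primal linear decision rule value of the problem with its uncertainty shrunk by an explicit factor. For $T$ stages, $m$ constraints and uniformly bounded standardized innovations, this factor is $O(\sqrt{T\log(mT)})$, whereas the linear programs can require a factor of order $T$. For the uniform distribution on an $N$-dimensional cube and $\log N\ll\log m\ll N$, our factor is asymptotically optimal among all lower bounds, including its constant.

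**Keywords** Linear decision rules · stochastic optimization · error bounds · martingales · second-order cone programming

## 1 Introduction

Multistage stochastic programs can rarely be solved exactly, so one usually settles for a policy together with a bound on its suboptimality. Linear decision rules supply the policy. They were developed for robust optimization by Ben-Tal et al. [2] and carried over to stochastic programming by Shapiro and Nemirovski [17]. Kuhn, Wiesemann and Georghiou [15] obtained the bound by imposing the same restriction on the dual multipliers. Their Theorems 1 and 3 show that both restricted problems are linear programs of polynomial size if the problem is strictly feasible and has fixed recourse, a compact polyhedral support and linear conditional means. These theorems leave open how good the bounds are. As we will see, the lower bound can miss the optimal value by a factor of order $\sqrt T$ in a problem with two constraints.

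Later work has mostly enlarged the class of rules. Bampou and Kuhn [1] use polynomial rules, and Georghiou et al. [12] obtain piecewise linear rules by lifting. Bodur and Luedtke [7] and Daryalal et al. [11] restrict only some of the multipliers, which leads to stochastic programs that are treated by sampling. A priori guarantees for primal linear rules in two-stage robust problems with nonnegative data are due to Bertsimas and Goyal [6] and Bertsimas and Bidkhori [5]. The former are of square-root type, like ours. We know of no comparable guarantee for dual decision rule bounds in the multistage case.

A linear rule that is nonnegative on the whole support is constrained by extreme scenarios that carry almost no probability. In this paper we remove that restriction by *stopping* the rule before it turns negative. The main consequences are the following.

- Under the assumptions of [15, Theorem 3], and without strict feasibility, we obtain upper and lower bounds from two second-order cone programs of polynomial size. They are at least as tight as the linear programs of [15], and they can be set up from the support and the first two moments alone (Theorem 1).
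- The bounds have an a priori guarantee if the costs or the right-hand sides are deterministic and the primal linear decision rule problem is feasible. Let $R$ be the radius of the support in standard deviations. The gap of the linear programs corresponds to scaling the uncertainty by $R^2$. The new gap corresponds to $\Omega R$, where $\Omega$ is logarithmic in $m$ and $R$ for bounded stagewise innovations and for log-concave distributions. On cubes, in the range of $m$ stated above, no lower bound has an asymptotically smaller factor (Theorem 2).
- In a simple example with $N$ random parameters, the new lower bound is of order at least $\sqrt{N/\log N}$. Every dual polynomial rule of degree $d$ yields at most $d$, and every separable dual rule yields at most $1$ (Section 4).

Several ingredients are borrowed. Our cone constraint is the familiar safe approximation of a chance constraint, see Ben-Tal and Nemirovski [3] and Chen et al. [9]. The new point is that it can be made to deliver almost sure feasibility. The deflected rules of Chen et al. [10] also repair violated constraints, but they need suitable recourse directions and pay for the repair. Our use of two stopping times and a compensator follows Gundy's martingale decomposition [14]. Measuring conservatism by a scaling of the uncertainty goes back to Ben-Tal et al. [4].

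Section 2 constructs the bounds, Section 3 analyzes their accuracy, and Section 4 compares them with other decision rules on an example. Random recourse is not considered.

**Notation** We write $|\cdot|$ for the Euclidean norm and $\log$ for the natural logarithm. For a random vector $f$ we set $\bar f:=\mathbb E(f)$, and $\operatorname{sd}(\cdot)$ denotes the standard deviation of a random variable. Relations between random variables hold almost surely. Statement and equation numbers of [15] refer to its preprint version.

## 2 Multistage stochastic programs with fixed recourse

We adopt the model of [15, § 4]. A random vector $\xi=(\xi_1,\dots,\xi_T)\in\mathbb R^k$, $T\ge2$, is revealed in blocks $\xi_t\in\mathbb R^{k_t}$, $k_t\ge1$, where $\xi_1=1$. Let $\xi^t:=(\xi_1,\dots,\xi_t)$, and let $\mathbb E_t$ be the conditional expectation given $\xi^t$. We assume throughout that

- (A1) the support $\Xi=\{\xi:W\xi\ge h\}$, $W\in\mathbb R^{l\times k}$, is compact and spans $\mathbb R^k$;
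- (A2) $\mathbb E_t(\xi)$ is a linear function of $\xi^t$ for every $t$;
- (A3) the matrices $A_{ts}\in\mathbb R^{m_t\times n_s}$ are deterministic, while the costs $c_t\in\mathbb R^{n_t}$ and the right-hand sides $b_t\in\mathbb R^{m_t}$ are linear in $\xi^t$.

Let $\mathcal X$ be the space of sequences $x=(x_1,\dots,x_T)$ in which $x_t$ is a square-integrable $\mathbb R^{n_t}$-valued function of $\xi^t$. Its scalar product is $\langle x,x'\rangle:=\sum_t\mathbb E(x_t^\top x_t')$. Define $\mathcal Y$ in the same way with $m_t$ in place of $n_t$. We set $n:=\sum_tn_t$ and $m:=\sum_tm_t\ge1$, and we index the scalar components of $y\in\mathcal Y$ by $\mu=1,\dots,m$. The constraint operator and its adjoint are
$$(\mathcal Ax)_t:=\mathbb E_t\Big(\sum_sA_{ts}x_s\Big),\qquad(\mathcal A^*y)_s=\mathbb E_s\Big(\sum_tA_{ts}^\top y_t\Big).$$
The problem of interest is
$$V:=\inf\{\langle c,x\rangle:\ x\in\mathcal X,\ \mathcal Ax\le b\}.\tag{$\mathcal{MSP}$}$$
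One-stage problems correspond to $T=2$ and $n_1=m_1=0$, in which case (A2) is automatic.

Weak duality takes the form
$$y\in\mathcal Y,\quad y\ge0,\quad\mathcal A^*y+c=0\quad\Longrightarrow\quad-\langle b,y\rangle\le V,\tag{2.1}$$
because $\langle c,x\rangle=-\langle y,\mathcal Ax\rangle\ge-\langle y,b\rangle$ for every feasible $x$.

### 2.1 Linear decision rules

Let $\mathcal X_1\subset\mathcal X$ and $\mathcal Y_1\subset\mathcal Y$ consist of the rules whose $t$th entry is linear in $\xi^t$. By (A2), $\mathcal A$ maps $\mathcal X_1$ to $\mathcal Y_1$, and $\mathcal A^*$ maps $\mathcal Y_1$ to $\mathcal X_1$. Both operators commute with taking expectations. Introduce the polyhedral cones
$$\mathcal K:=\{y\in\mathcal Y_1:y\ge0\},\qquad\mathcal K^*:=\{y\in\mathcal Y_1:\langle y,s\rangle\ge0\ \ \forall s\in\mathcal K\},$$
and note that $\mathcal K\subset\mathcal K^*$. The bounds of [15] are
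$$U:=\inf\{\langle c,x\rangle:\ x\in\mathcal X_1,\ b-\mathcal Ax\in\mathcal K\},\tag{$\mathcal{MSP}^u$}$$
$$L:=\sup\{-\langle b,y\rangle:\ y\in\mathcal K,\ \mathcal A^*y+c=0\}.\tag{$\mathcal{MSP}^l$}$$
If $U<\infty$, linear programming duality gives
$$\begin{aligned}U&=\sup\{-\langle b,y\rangle:\ y\in\mathcal K^*,\ \mathcal A^*y+c=0\},\\ L&=\inf\{\langle c,x\rangle:\ x\in\mathcal X_1,\ b-\mathcal Ax\in\mathcal K^*\}.\end{aligned}\tag{2.2}$$
Problem $\mathcal{MSP}^u$ is the linear program (4.2) of [15], and the second problem in (2.2) is the linear program (4.6) of [15].

It is convenient to work with the *standardized innovations*
$$\eta_t:=\Sigma_t^{-1/2}\big(\xi_t-\mathbb E_{t-1}(\xi_t)\big),\qquad t=2,\dots,T,$$
where $\Sigma_t$ is the covariance matrix of $\xi_t-\mathbb E_{t-1}(\xi_t)$. This matrix is invertible by (A1) and (A2). The vector $\eta:=(\eta_2,\dots,\eta_T)\in\mathbb R^{k-1}$ satisfies $\mathbb E_{t-1}(\eta_t)=0$ and $\mathbb E(\eta\eta^\top)=I$.

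The vectors $(1,\eta_2,\dots,\eta_t)$ and $\xi^t$ are invertible linear functions of each other. Hence each scalar component of a linear rule has a unique representation
$$f_\mu=\bar f_\mu+F_\mu^\top\eta,\qquad|F_\mu|=\operatorname{sd}(f_\mu),\tag{2.3}$$
in which $F_\mu$ vanishes on all blocks later than the stage of $\mu$. We define
$$R:=\max_\Xi|\eta|,\qquad r:=\max_t\max_\Xi|\eta_t|,$$
so that $1\le r\le R\le r\sqrt{T-1}$.

### 2.2 Stopped decision rules

We call a bounded random vector $\zeta=(\zeta_2,\dots,\zeta_T)$ a *surrogate* for $\eta$ if each $\zeta_t\in\mathbb R^{k_t}$ is a function of $\xi^t$ with
$$\mathbb E_{t-1}(\zeta_t)=0\qquad\text{and}\qquad\mathbb E(\zeta_t\eta_t^\top)=I.$$
For a linear rule $f$, let $f[\zeta]$ be the rule obtained by substituting $\zeta$ for $\eta$ in (2.3). It is non-anticipative, but in general nonlinear in $\xi$.

**Lemma 1** *Let $\zeta$ be a surrogate, $x\in\mathcal X_1$ and $y\in\mathcal Y_1$. Then*
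$$\mathcal A(x[\zeta])=(\mathcal Ax)[\zeta],\qquad\mathcal A^*(y[\zeta])=(\mathcal A^*y)[\zeta],$$
$$\langle c,x[\zeta]\rangle=\langle c,x\rangle,\qquad\langle b,y[\zeta]\rangle=\langle b,y\rangle.$$

*Proof* The operator $\mathbb E_t$ acts on $\eta$ and on $\zeta$ in the same way: it sets the blocks after $t$ to zero. As the $A_{ts}$ are deterministic, the first two identities follow. The tower property gives $\mathbb E(\zeta)=0$ and $\mathbb E(\zeta_s\eta_t^\top)=0$ for $s\ne t$. Thus $\mathbb E(\zeta\eta^\top)=I=\mathbb E(\eta\eta^\top)$. The last two identities follow because $b$ and $c$ are linear. □

The next result is the basis of our approach. It shows that a surrogate can be confined to a neighborhood of any convex set of high probability.

**Proposition 1** *Let $0<\varepsilon\le1$ and $\delta:=\varepsilon^3/(128R^5)$. If $\Pi\subset\mathbb R^{k-1}$ is closed and convex with $\mathbb P(\eta\notin\Pi)\le\delta$, then there is a surrogate $\zeta$ with $\operatorname{dist}(\zeta,\Pi)\le\varepsilon$ almost surely.*

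*Remark 1* No independence is assumed, and the tolerated probability $\delta$ is only polynomially small. In contrast, the extreme scenarios that govern the cone $\mathcal K$ can be exponentially unlikely.

*Proof* Set $\theta:=\varepsilon/(4R)$, and consider the martingale $p_t:=\mathbb E_t(\mathbf 1\{\eta\notin\Pi\})$. The set $\Pi$ contains a point of norm at most $R$, and $\operatorname{dist}(\cdot,\Pi)$ is convex. Jensen's inequality therefore implies
$$\operatorname{dist}(\mathbb E_t(\eta),\Pi)\le\mathbb E_t(\operatorname{dist}(\eta,\Pi))\le2Rp_t,\qquad t=1,\dots,T.\tag{2.4}$$

Let $\tau$ be the first $t$ with $p_t>\theta$, and put $\tau=\infty$ if there is none. Since $p_1\le\delta<\theta$, we have $\tau\ge2$. Doob's maximal inequality gives $\mathbb P(\tau\le T)\le\delta/\theta$. For $t\ge2$ define
$$\pi_t:=\mathbb E_{t-1}(\mathbf 1\{\tau=t\}),\qquad C_t:=\pi_2+\dots+\pi_t,\qquad I_t:=\mathbf 1\{C_t\le\theta\}.$$
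These variables are functions of $\xi^{t-1}$, and $I_t$ is nonincreasing in $t$. As $\mathbb E(C_T)=\mathbb P(\tau\le T)$, Markov's inequality gives $\mathbb P(I_T=0)\le\delta/\theta^2$.

We now stop the innovations and compensate for the resulting drift:
$$g_t:=I_t\mathbf 1\{t<\tau\}\,\eta_t+D_t,\qquad D_t:=I_t\,\mathbb E_{t-1}(\mathbf 1\{\tau=t\}\,\eta_t).$$
We have $\mathbf 1\{t<\tau\}=\mathbf 1\{t\le\tau\}-\mathbf 1\{\tau=t\}$, and the event $\{t\le\tau\}$ is determined by $\xi^{t-1}$. Hence $\mathbb E_{t-1}(g_t)=0$.

The indices $t$ with $I_t\mathbf 1\{t<\tau\}=1$ form an interval $\{2,\dots,\nu\}$, where $\nu=1$ if it is empty. Thus
$$g=(\eta_2,\dots,\eta_\nu,0,\dots,0)+D.$$
Since $\nu<\tau$, we have $p_\nu\le\theta$. By (2.4), the first summand lies within distance $2R\theta$ of $\Pi$. Moreover, $|D|\le R\sum_tI_t\pi_t\le R\theta$. It follows that
$$\operatorname{dist}(g,\Pi)\le3R\theta.$$

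It remains to restore the covariances. Since $D_t$ is a function of $\xi^{t-1}$, it is uncorrelated with $\eta_t$, and
$$\Gamma_t:=I-\mathbb E(g_t\eta_t^\top)=\mathbb E\big(\mathbf 1\{t>\nu\}\,\eta_t\eta_t^\top\big).$$
The spectral norm of this matrix is at most
$$R^2\,\mathbb P(\nu<T)\le R^2(\delta/\theta+\delta/\theta^2)\le2R^2\delta/\theta^2.$$
Then $\zeta_t:=g_t+\Gamma_t\eta_t$ defines a surrogate with $|\zeta-g|\le2R^3\delta/\theta^2$. We conclude that
$$\operatorname{dist}(\zeta,\Pi)\le3R\theta+2R^3\delta/\theta^2=\tfrac34\varepsilon+\tfrac14\varepsilon.\qquad□$$

We will use Proposition 1 with $\varepsilon=1$. Set $\Lambda:=\log(128\,mR^5)$, and call a number $\Omega\ge1$ *admissible* if
$$\mathbb P(v^\top\eta>\Omega-1)\le e^{-\Lambda}\qquad\text{for all unit vectors }v.\tag{2.5}$$
For any $\Omega\ge1$ define the convex cone
$$\mathcal K_\Omega:=\{z\in\mathcal Y_1:\ \bar z_\mu\ge\Omega\operatorname{sd}(z_\mu),\ \mu=1,\dots,m\}.$$

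**Proposition 2** *If $\Omega$ is admissible, then for every $z\in\mathcal K_\Omega$ there is a surrogate $\zeta$ with $z[\zeta]\ge0$.*

*Proof* Write $z_\mu=\bar z_\mu+Z_\mu^\top\eta$, and let
$$\Pi:=\{g\in\mathbb R^{k-1}:\ \bar z_\mu+Z_\mu^\top g\ge|Z_\mu|,\ \mu=1,\dots,m\}.$$
If $Z_\mu=0$, the $\mu$th inequality always holds. Otherwise, $\eta$ can violate it only if $-Z_\mu^\top\eta>(\Omega-1)|Z_\mu|$. By (2.5) and the union bound, $\mathbb P(\eta\notin\Pi)\le1/(128R^5)$. Proposition 1 provides a surrogate with $\operatorname{dist}(\zeta,\Pi)\le1$, and thus $\bar z_\mu+Z_\mu^\top\zeta\ge0$ for all $\mu$. □

### 2.3 Primal approximation

We add a stopped rule $w[\zeta]$ to an ordinary linear rule $x$. The linear rule absorbs the uncertainty in $b$ and leaves a deterministic reserve $\bar z$ in the constraints. The stopped rule may then use this reserve.
$$\begin{array}{rll}U_\Omega:=&\inf&\langle c,x+w\rangle\\&\text{s.t.}&x,w\in\mathcal X_1,\quad z\in\mathcal K_\Omega,\quad\bar w=0\\&&b-\mathcal Ax-\bar z\in\mathcal K\\&&\mathcal Aw+z-\bar z=0\end{array}\tag{$\mathcal{MSP}^u_\Omega$}$$
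Setting $w=0$ and $z=0$ shows that $U_\Omega\le U$.

Now let $\Omega$ be admissible, let $(x,w,z)$ be feasible, and take $\zeta$ from Proposition 2. By Lemma 1,
$$b-\mathcal A(x+w[\zeta])=(b-\mathcal Ax-\bar z)+z[\zeta]\ge0.$$
Thus $x+w[\zeta]$ is feasible in $\mathcal{MSP}$, and its cost is $\langle c,x+w\rangle$. This proves $V\le U_\Omega$.

### 2.4 Dual approximation

The same construction applies to the multipliers.
$$\begin{array}{rll}L_\Omega:=&\sup&-\langle b,y+z\rangle\\&\text{s.t.}&y\in\mathcal K,\quad z\in\mathcal K_\Omega\\&&\mathcal A^*(y+\bar z)+c=0\\&&\mathcal A^*(z-\bar z)=0\end{array}\tag{$\mathcal{MSP}^l_\Omega$}$$
Setting $z=0$ shows that $L\le L_\Omega$.

Let $\Omega$ be admissible, let $(y,z)$ be feasible, and take $\zeta$ from Proposition 2. Then $y+z[\zeta]\ge0$, and Lemma 1 gives
$$\mathcal A^*(y+z[\zeta])+c=\mathcal A^*(y+\bar z)+c+\big(\mathcal A^*(z-\bar z)\big)[\zeta]=0.$$
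Moreover, $\langle b,y+z[\zeta]\rangle=\langle b,y+z\rangle$. By (2.1) we obtain $L_\Omega\le V$.

*Remark 2* If $\Omega\ge R$, then $\mathcal K_\Omega\subset\mathcal K$, and hence $U_\Omega=U$ and $L_\Omega=L$. An improvement thus requires $\Omega<R$. Note that $R^2\ge k-1$.

### 2.5 Tractable reformulation

The surrogate does not appear in either problem. Let $M:=\mathbb E(\xi\xi^\top)$, and write each scalar component of a linear rule as $a^\top\xi$, where $a$ vanishes after the relevant stage. By [15, Proposition 1], the condition that defines $\mathcal K$ is equivalent to
$$\exists\lambda\in\mathbb R^l:\quad\lambda\ge0,\quad W^\top\lambda=a,\quad h^\top\lambda\ge0.$$
The condition that defines $\mathcal K_\Omega$ is the second-order cone constraint
$$a^\top\bar\xi\ge\Omega\,\big|(M-\bar\xi\bar\xi^\top)^{1/2}a\big|.$$

The objectives are linear in the coefficients, and the equality constraints become linear equations upon comparing coefficients. Their data are determined by $M$, because under (A2) the conditional mean $\mathbb E_t(\xi)$ is the linear regression of $\xi$ on $\xi^t$. It remains to find an admissible $\Omega$.

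**Proposition 3** *The following values are admissible:*

*(i) $\Omega=1+r\sqrt{2\Lambda}$, with no further assumption;*

*(ii) $\Omega=1+\sqrt{2\Lambda}$, if $(\xi_2,\dots,\xi_T)$ is uniformly distributed on a box;*

*(iii) $\Omega=2+\Lambda$, if $(\xi_2,\dots,\xi_T)$ has a log-concave density.*

*Proof* If $\mathbb E(\exp(v^\top\eta))\le\exp(\kappa^2|v|^2/2)$ for all $v$, then $1+\kappa\sqrt{2\Lambda}$ is admissible by the Chernoff bound.

Hoeffding's lemma gives $\mathbb E_{t-1}(\exp(v_t^\top\eta_t))\le\exp(r^2|v_t|^2/2)$. Iterating over $t$ shows that $\kappa=r$ is valid, which proves (i).

In case (ii), the components of $\eta$ are independent and uniform on $[-\sqrt3,\sqrt3]$. Since $\sinh(a)/a\le\exp(a^2/6)$, we may take $\kappa=1$.

In case (iii), $v^\top\eta$ is log-concave with second moment $1$ for every unit vector $v$. Any such variable $X$ satisfies $\mathbb P(|X|>a)\le e^{1-a}$ for $a>1$, see [16, Lemma 5.7]. We apply this with $a=1+\Lambda$. □

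*Remark 3* Upper estimates of $r$ and $R$ suffice to choose $\Omega$. They can be obtained by maximizing and minimizing each component of $\eta$ over $\Xi$. We claim efficiency only for computing the two bounds. Evaluating the stopped policy itself involves the conditional probabilities in the proof of Proposition 1.

The results of this section are collected in the following theorem.

**Theorem 1** *Assume (A1)–(A3), and let $\Omega$ be admissible, for instance $\Omega=1+r\sqrt{2\log(128\,mR^5)}$. Then*
$$L\le L_\Omega\le V\le U_\Omega\le U.$$
*The problems $\mathcal{MSP}^l_\Omega$ and $\mathcal{MSP}^u_\Omega$ are second-order cone programs with $O(k(n+m)+lm)$ variables and linear constraints, and with $m$ cone constraints of dimension at most $k+1$.*

## 3 Accuracy of the approximations

For a rule $f$ and $\rho\ge0$ let $f_\rho:=\bar f+\rho(f-\bar f)$. We write $V(\rho)$, $U(\rho)$ and $L(\rho)$ for the optimal values obtained when $(b,c)$ is replaced by $(b_\rho,c_\rho)$. Thus $\rho=1$ gives the original problem, and $\rho=0$ removes all uncertainty from the data.

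The map $f\mapsto f_\rho$ is self-adjoint and commutes with $\mathcal A$ and $\mathcal A^*$. For $\rho\le1$ it maps $\mathcal K$ into itself. In particular, $U<\infty$ implies $U(\rho)<\infty$ for all $\rho\in[0,1]$.

### 3.1 An a priori bound on the gap

We first show that $L_\Omega$ can imitate any multiplier of moderate variability, whether linear or not.

**Proposition 4** *Let $c$ be deterministic and $K,\Omega\ge1$. Suppose that $y\in\mathcal Y$ satisfies $\mathcal A^*y+c=0$ and $\operatorname{sd}(y_\mu)\le K\bar y_\mu$ for all $\mu$. Then*
$$L_\Omega\ge-\langle b_\rho,y\rangle\qquad\text{for }\rho=1/(\Omega K).$$

*Proof* Let $\hat y$ be the orthogonal projection of $y$ onto $\mathcal Y_1$. The projection acts componentwise, preserves means and does not increase standard deviations.

For $x\in\mathcal X_1$ we have $\mathcal Ax\in\mathcal Y_1$, and so
$$\langle\mathcal A^*\hat y+c,x\rangle=\langle y,\mathcal Ax\rangle+\langle c,x\rangle=0.$$
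As $\mathcal A^*\hat y+c$ belongs to $\mathcal X_1$, it vanishes. Since $c$ is deterministic, this equation splits into $\mathcal A^*\bar y+c=0$ and $\mathcal A^*(\hat y-\bar y)=0$.

The rule $z:=\hat y_\rho$ satisfies $\Omega\operatorname{sd}(z_\mu)\le\Omega\rho K\bar y_\mu=\bar z_\mu$. Hence $(0,z)$ is feasible in $\mathcal{MSP}^l_\Omega$. Its objective value is $-\langle b,\hat y_\rho\rangle=-\langle b_\rho,y\rangle$. □

*Remark 4* Consider minimizing $\sum_\mu\mathbb E|(\mathcal Ax-b)_\mu|$, where $\bar b=0$, and write this as an instance of $\mathcal{MSP}$ with two inequalities per term. By the Hahn–Banach theorem, $V=\langle b,\varphi\rangle$ for some non-anticipative $\varphi$ with $|\varphi_\mu|\le1$ and $\mathcal A^*\varphi=0$. The multipliers $\frac12(1\pm(\varphi_\mu-\bar\varphi_\mu))$ satisfy Proposition 4 with $K=1$. For such tracking problems and admissible $\Omega$ we therefore have $V/\Omega\le L_\Omega\le V$.

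**Proposition 5** *Let $U<\infty$, $\Omega\ge1$ and $\rho=1/(\Omega R)$.*

*(i) If $c$ is deterministic, then $U(\rho)\le L_\Omega$.*

*(ii) If $b$ is deterministic, then $U_\Omega\le L(\rho)$.*

*Proof* We first show that
$$y\in\mathcal K^*\quad\Longrightarrow\quad\operatorname{sd}(y_\mu)\le R\,\bar y_\mu\quad\text{for all }\mu.\tag{3.1}$$
Write $y_\mu=\bar y_\mu+Y_\mu^\top\eta$. Let $s$ have the single nonzero component $s_\mu=R-Y_\mu^\top\eta/|Y_\mu|$, or $s_\mu=R$ if $Y_\mu=0$. Then $s\in\mathcal K$, and $0\le\langle y,s\rangle=R\bar y_\mu-|Y_\mu|$.

(i) Since $U(\rho)<\infty$, (2.2) shows that $U(\rho)$ is the supremum of $-\langle b_\rho,y\rangle$ over all $y\in\mathcal K^*$ with $\mathcal A^*y+c=0$. By (3.1), Proposition 4 applies to each such $y$ with $K=R$.

(ii) By (2.2), $L(\rho)$ is the infimum of $\langle c_\rho,x\rangle$ over all $x\in\mathcal X_1$ with $s:=b-\mathcal Ax\in\mathcal K^*$. Given such an $x$, set $w:=\rho(x-\bar x)$ and $z:=s_\rho$. Then $z\in\mathcal K_\Omega$ by (3.1). As $b$ is deterministic,
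$$b-\mathcal A\bar x-\bar z=0\qquad\text{and}\qquad\mathcal Aw+z-\bar z=0.$$
Thus $(\bar x,w,z)$ is feasible in $\mathcal{MSP}^u_\Omega$. Its cost is $\langle c,x_\rho\rangle=\langle c_\rho,x\rangle$. □

*Remark 5* Proposition 5 does not require $\Omega$ to be admissible. Taking $\Omega=R$ and using Remark 2, we find that the linear programs of [15] satisfy (i) and (ii) with $\rho=1/R^2$. Section 4 shows that this value cannot be increased in (i).

### 3.2 Optimality of the scaling factor

A better lower bound cannot improve Proposition 5(i) beyond the point at which $U(\rho)$ exceeds $V$ itself. We now show that on cubes this point is essentially reached.

The instance is built from random vertices of the cube, in the spirit of Giannopoulos and Hartzoulaki [13]. It is analyzed by truncated importance sampling, as in Chatterjee and Diaconis [8].

**Proposition 6** *For each $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $N\ge2$ and $m$ be integers with $C\log N\le\log m\le N/C$, and let $\xi=(1,u)$ with $u$ uniform on $[-1,1]^N$. Then there is a strictly feasible one-stage problem with $m$ constraints and deterministic costs such that*
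$$\rho N\le U(\rho)<\infty\quad\text{for all }\rho>0,\qquad V<\frac N{(1-\varepsilon)\sqrt{6N\log m}}.$$

*Proof* Set $J:=m-2N$. For vectors $v_1,\dots,v_J\in\{-1,1\}^N$ consider the problem
$$\begin{array}{ll}\text{minimize}&\displaystyle\mathbb E\Big(\sum_{i=1}^Jx_i+\sum_{j=1}^Nx_j'\Big)\\[2mm]\text{subject to}&x_i\ge0,\qquad i=1,\dots,J\\[1mm]&\displaystyle x_j'\ge\pm\Big(u_j-\sum_{i=1}^Jv_{ij}x_i\Big),\qquad j=1,\dots,N.\end{array}$$
Suitable constant decisions are strictly feasible. Since $\bar b=0$, homogeneity gives $U(\rho)=\rho U$.

Consider any feasible linear rule, and write $x_i=\bar x_i+\sum_jX_{ij}u_j$. Nonnegativity on the cube implies $\bar x_i\ge\sum_j|X_{ij}|$. Add the '$+$' constraint for $x_j'$ at the $j$th unit vector to the '$-$' constraint at its negative. This gives
$$\bar x_j'\ge1-\sum_iv_{ij}X_{ij}\ge1-\sum_i|X_{ij}|.$$
Summing over $i$ and $j$ shows that $U\ge N$ for every choice of the $v_i$.

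To bound $V$, fix $\beta\in(0,1/4)$ with $\sqrt{1-4\beta}/(1+2\beta)>1-\varepsilon$, and set
$$\lambda:=(1-4\beta)\log m,\qquad\alpha:=\sqrt{6\lambda/N}.$$
If $C$ is large enough, depending only on $\beta$, then
$$\alpha\le\beta,\qquad J\ge m/2,\qquad Ne^{-\beta^2\lambda/27}\le\beta,\qquad\sqrt2\,Nm^{-\beta}\le\beta.\tag{3.2}$$

Let $v$ be uniform on $\{-1,1\}^N$ and independent of $u$. In the next computations its components are also denoted by $v_j$. Define
$$\psi(u,v):=\prod_{j=1}^N(1+\alpha u_jv_j).$$
Then $\mathbb E(\psi\mid u)=1$ and $\mathbb E(\psi v_j\mid u)=\alpha u_j$.

Under the measure $\mathbb Q$ with density $\psi$, the variables $\log(1+\alpha u_jv_j)$ are independent and lie in an interval of length at most $3\alpha$. The even part of $(1+a)\log(1+a)$ is
$$\sum_{i\ge1}\frac{a^{2i}}{2i(2i-1)}\le\frac{a^2}2(1+a^2),\qquad|a|<1.$$
Since $\alpha u_jv_j$ is symmetric with second moment $\alpha^2/3$, we obtain
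$$\mathbb E^{\mathbb Q}(\log\psi)\le(1+\alpha^2)N\alpha^2/6\le(1+\beta)\lambda.$$
Hoeffding's inequality now gives
$$q:=\mathbb Q\big(\log\psi>(1+2\beta)\lambda\big)\le\exp\Big(-\frac{2\beta^2\lambda^2}{9N\alpha^2}\Big)=e^{-\beta^2\lambda/27}.$$
Let $\tilde\psi:=\psi\,\mathbf 1\{\log\psi\le(1+2\beta)\lambda\}$. Then $\mathbb E(\psi-\tilde\psi)=q$ and $\mathbb E(\tilde\psi^2\mid u)\le e^{(1+2\beta)\lambda}\le m^{1-2\beta}$.

Draw the vectors $v_1,\dots,v_J$ as independent copies of $v$, and use the feasible policy
$$x_i:=\frac{\tilde\psi(u,v_i)}{\alpha J},\qquad x_j':=\Big|u_j-\sum_iv_{ij}x_i\Big|.$$
Averaged over $u$ and the $v_i$, the sum $\sum_ix_i$ is at most $1/\alpha$. The quantity $\alpha x_j'$ is the error of the sample mean $J^{-1}\sum_i\tilde\psi(u,v_i)v_{ij}$ as an estimate of $\alpha u_j$. Splitting this error into bias and fluctuation yields
$$\mathbb E(\alpha x_j')\le q+\sqrt{m^{1-2\beta}/J}\le2\beta/N,$$
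where we used (3.2).

The average cost is therefore at most $(1+2\beta)/\alpha$. Hence some choice of $v_1,\dots,v_J$ satisfies
$$V\le\frac{1+2\beta}\alpha=\frac{(1+2\beta)N}{\sqrt{1-4\beta}\,\sqrt{6N\log m}},$$
and the claim follows from the choice of $\beta$. □

We summarize this section in our second main theorem.

**Theorem 2** *Assume (A1)–(A3) and $U<\infty$. Let $\Omega$ be admissible, and set $\gamma:=\Omega R$.*

*(i) If the costs are deterministic, then $U(1/\gamma)\le L_\Omega\le V\le U$.*

*(ii) If the right-hand sides are deterministic, then $L\le V\le U_\Omega\le L(1/\gamma)$.*

*(iii) One can always choose $\Omega$ so that $\gamma=O\big(r^2\sqrt{T\log(mrT)}\big)$. For log-concave distributions one can achieve $\gamma=O(R\log(2mR))$.*

*(iv) For each $\varepsilon\in(0,1)$ there is a constant $C$ such that the following holds for the uniform distribution on $[-1,1]^N$, $N\ge2$, whenever $C\log N\le\log m\le N/C$. One can achieve $\gamma\le(1+\varepsilon)\sqrt{6N\log m}$. However, no lower bound on $V$ satisfies (i) on all instances if $\gamma$ is replaced by $(1-\varepsilon)\sqrt{6N\log m}$.*

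*Proof* Parts (i) and (ii) combine Theorem 1 with Proposition 5. Part (iii) follows from Proposition 3 and $R\le r\sqrt T$.

In part (iv) we have $R=\sqrt{3N}$, and Proposition 3(ii) provides $\Omega=1+\sqrt{2\log(128\,mR^5)}$. This is at most $(1+\varepsilon)\sqrt{2\log m}$ if $C$ is large. For the instance of Proposition 6 and $\gamma':=(1-\varepsilon)\sqrt{6N\log m}$, we have $V<N/\gamma'\le U(1/\gamma')$. □

## 4 Example

Let $u_1,\dots,u_N$ be independent and uniform on $[-1,1]$. They may be revealed all at once or one per stage. After observing them, the decision maker covers the total imbalance $S:=u_1+\dots+u_N$:
$$\text{minimize }\ \mathbb E(x)\qquad\text{subject to }\ x\ge S,\quad x\ge-S.$$
Here $V=\mathbb E|S|$, which is asymptotic to $\sqrt{2N/(3\pi)}$. Moreover, $U(\rho)=\rho N$ and $R^2=3N$. The dual feasible multipliers are $\frac12(1\pm\varphi)$ with $|\varphi|\le1$, and their objective value is $\mathbb E(\varphi S)$.

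If $\varphi$ is linear, the absolute values of its coefficients sum to at most $1$. Therefore
$$L=\tfrac13=U(1/R^2).$$
This confirms Remark 5. When one parameter is revealed per stage, we have $r=\sqrt3$, and the linear programs require a scaling factor of order $T$.

In contrast, $\varphi=S/(\Omega\operatorname{sd}(S))$ gives a feasible solution of $\mathcal{MSP}^l_\Omega$. With $\Omega$ from Proposition 3(ii) we obtain
$$L_\Omega\ge\frac{\sqrt{N/3}}{1+\sqrt{2\log\big(256\,(3N)^{5/2}\big)}}.$$
The right-hand side is within a factor $O(\sqrt{\log N})$ of $V$.

Dual rules of bounded degree cannot match this. Suppose that $|\varphi|\le1$ and that $\varphi$ is a sum of integrable functions, each depending on at most $d$ of the $u_j$. This covers the polynomial rules of degree $d$ in [1]. For $d=1$ it covers the separable piecewise linear rules in [12], with any number of breakpoints.

Given $u$, draw independent signs $\sigma_j\in\{-1,1\}$ with $\mathbb E(\sigma_j\mid u)=u_j$. The pairs $(u_j,\sigma_j)$ are independent, and $\sigma$ is uniform on $\{-1,1\}^N$. Hence $G(\sigma):=\mathbb E(\varphi\mid\sigma)$ is a multilinear polynomial of degree at most $d$. It is bounded by $1$ in absolute value at the vertices of the cube, and therefore on the whole cube. Its coefficient of $\sigma_j$ equals $\mathbb E(\varphi\sigma_j)=\mathbb E(\varphi u_j)$.

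Bernstein's inequality states that $|p'(0)|\le d\max_{[-1,1]}|p|$ for univariate polynomials $p$ of degree at most $d$. Applying it to $p(\theta):=G(\theta,\dots,\theta)$ gives
$$\mathbb E(\varphi S)=p'(0)\le d.$$
Dual polynomial rules thus need a degree of order at least $\sqrt{N/\log N}$ to reach the bound that $\mathcal{MSP}^l_\Omega$ delivers with two cone constraints.
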